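\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Numerical Ranges and Sharp Convergence Rates\\ of Pseudocontractive and Nonexpansive Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gallagher and Tu proved that the error criterion $\|x^N-Tx^N\|^2$ is $o(1/N)$ for every pseudocontractive iteration operator $T$ on $\R^n$. We strengthen the conclusion of this theorem and weaken its hypothesis. Let $W(T)\subset\C$ be the closed convex hull of $0$, $1$ and the numerical ranges of the Jacobians of $T$. For every pseudocontractive $T$ we show that the error criterion is $o(\beta_N^2)$, where $\beta_N=\max_{\zeta\in W(T)}|\zeta^N(1-\zeta)|$. The order of $\beta_N^2$ lies between $1/N^2$ and $1/N$. This follows from a dimension-free nonlinear version of Crouzeix's inequality for the polynomials $\zeta^N(1-\zeta)$. We then drop pseudocontractivity and consider any nonexpansive $T$ with $|1-\zeta|^p\le\kappa(1-|\zeta|)$ on $W(T)$. The error criterion is then $o(N^{-2/p})$, and we determine the worst case of $\|x^N-Tx^N\|$ up to constants, jointly in $n\ge2$ and $N$. It is $N^{-1/p}$ for $1\le p\le2$, and $\min\{(n/N)^{1/p},N^{-2/(3p-2)}\}$ for $p>2$ and sufficiently large $\kappa$. Thus nonlinear updates obey the linear rate in all dimensions exactly up to the order $p=2$ that pseudocontractivity supplies.
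\end{abstract}

\section{Introduction}

Pseudocontractivity allows one convergence proof to serve many optimization methods. Gallagher and Tu \cite[Theorem 3]{GT} used it to show that the iterates $x^{k+1}=Tx^k$ satisfy $\|x^N-Tx^N\|^2=o(1/N)$. This assigns the same rate to every update in the class, although the slow examples are caused by rotation, which a given update may have little of. It also says nothing about nonexpansive updates outside the class. In this paper we attach a planar convex set $W(T)$ to each nonexpansive update and read the rate from the way this set touches the unit circle.

There are three contributions. (1) Theorem \ref{thm:crouzeix} bounds the residual of any pseudocontractive update by a constant times that of the slowest scalar iteration $x\mapsto\zeta x$ with $\zeta\in W(T)$. No smoothness, potential function or error bound is assumed. (2) Theorem \ref{thm:order} gives rates for nonexpansive updates with any finite order of contact $p$; its case $p=2$ contains the theorem of \cite{GT}. (3) Theorem \ref{thm:lower} shows that both bounds are sharp up to constants. For $p>2$ the extremal updates are nonlinear, and in high dimension they are polynomially slower than every linear update in the same class.

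\subsection{Related Work}

The $O(1/N)$ bound on the error criterion goes back to Br\'ezis and Lions \cite{BL} for resolvents. Its extension to normed spaces is due to Baillon and Bruck \cite{BB} and, with variable relaxation, to Cominetti, Soto and Vaisman \cite{CSV}. Davis and Yin \cite{DY1} prove the $o(1/N)$ rate in Hilbert space and show that its exponent is optimal. Gu and Yang \cite{GY} find the exact worst-case factor $N^N/(N+1)^{N+1}$ for firmly nonexpansive updates. These results treat the class as a whole. The Gu--Yang factor is the maximum of $|\zeta^N(1-\zeta)|^2$ over the disc $|\zeta-\frac12|\le\frac12$. Theorem \ref{thm:crouzeix} shows that, at the cost of a constant, this disc can be replaced by its subset $W(T)$.

Davis and Yin also obtain $o(1/N^2)$ for forward-backward splitting \cite{DY1}, and for Douglas--Rachford splitting with a smooth term and a small step \cite{DY2}. Those proofs use objective values, which a general update does not have. Accelerated schemes, such as those of Kim \cite{Kim} and Bo\c{t} and Nguyen \cite{BN}, obtain $O(1/N^2)$ and $o(1/N^2)$ by changing the iteration. Here the iteration is left as it is.

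The closest work concerns linear operators. Katznelson and Tzafriri \cite{KT} show that $\|T^N(I-T)\|\to0$ for a linear contraction whose spectrum meets the unit circle at most in $1$. Following Delyon and Delyon \cite{DD}, Crouzeix \cite{Cr} proved that $\|q(T)\|$ is at most an absolute constant times the maximum of $|q|$ on the numerical range, for every matrix $T$ and polynomial $q$. Cohen and Lin \cite{CL} and Badea and Seifert \cite{BS1,BS2} derive rates from Stolz and generalized Stolz regions, which are the regions of Definition \ref{def:order} below. For linear $T$ our upper bounds follow from Crouzeix's inequality. The functional calculus behind that inequality is not available for nonlinear $T$, and Theorem \ref{thm:lower} shows that its conclusion can fail.

Our proof borrows two ideas from nonlinear ergodic theory. A nonexpansive map is almost affine on the convex hull of points whose distances it almost preserves \cite{Za}, and inner products along an orbit are almost shift invariant \cite{Ba,BrBr}. We also use an elementary inequality from P.~X.~Gallagher's proof of the large sieve \cite{Ga}.

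\subsection{Preliminaries}

As in \cite{GT}, the space is Euclidean $\R^n$, and every operator that we iterate is assumed to have a fixed point. We write
\[
x^{k+1}=Tx^k,\qquad g^k=x^k-Tx^k,\qquad v_k=\|g^k\|,\qquad R=\dist(x^0,\Fix T).
\]
For nonexpansive $T$ the sequence $v_k$ is nonincreasing, and $\|x^i-x^j\|\le2R$ for all $i,j$.

The inner product on $\C^n$ is linear in its first argument, and real matrices act on $\C^n$ in the usual way. The unit circle is $\TT$. For a polynomial $a$, the norms $\|a\|_2$ and $\|a\|_\infty$ are those of its coefficient vector. A \emph{dyadic} number is one of $1,2,4,\dots$. The letter $C$ denotes a positive constant that may change from line to line. It is absolute unless subscripts or the text say otherwise.

\section{Classes of Operators}

\begin{defn}
For $T:\R^n\to\R^n$ put $D(x,y)=\|x-y\|^2-\|Tx-Ty\|^2$. The operator is \emph{nonexpansive} if $D\ge0$. It is \emph{$\nu$-pseudocontractive}, with $\nu>0$, if $D(x,y)\ge\nu\|(x-Tx)-(y-Ty)\|^2$ for all $x,y$.
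\end{defn}

By Rademacher's theorem, a nonexpansive operator is differentiable almost everywhere.

\begin{defn}
For nonexpansive $T$, let $W(T)$ be the closed convex hull of $0$, $1$ and all numbers $\ip{T'(x)z}{z}$, where $T$ is differentiable at $x$ and $z\in\C^n$ is a unit vector. Put
\[
\beta_N(T)=\max_{\zeta\in W(T)}|\zeta|^N|1-\zeta| .
\]
\end{defn}

\begin{defn}\label{def:order}
Let $p\ge1$ and $\kappa\ge1$. A nonexpansive operator $T$ has \emph{contact order $p$}, with constant $\kappa$, if
\begin{equation}\label{eq:order}
|1-\zeta|^p\le\kappa(1-|\zeta|)\qquad\text{for all }\zeta\in W(T).
\end{equation}
\end{defn}

The inequality in \eqref{eq:order} defines a closed convex set containing $0$ and $1$. It is therefore enough to check it for the numbers $\ip{T'(x)z}{z}$.

\subsection{Numerical Ranges and Convergence Rates}

The results are stated here and proved once the tools are in place. Define
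\[
r_p(n,N)=\begin{cases}N^{-1/p},&1\le p\le2,\\[2pt]
\min\{(n/N)^{1/p},\,N^{-2/(3p-2)}\},&p>2.\end{cases}
\]

\begin{thm*}[Details in Section \ref{sec:rate}]\leavevmode
\begin{enumerate}[label=\emph{\alph*})]
\item If $T$ has contact order $2$, as every pseudocontractive operator does, then
\[
\|x^N-Tx^N\|\le C_\kappa\,\beta_N(T)\,R\qquad\text{and}\qquad\|x^N-Tx^N\|^2=o(\beta_N(T)^2).
\]
\item If $T$ has contact order $p\ge1$, then
\[
\|x^N-Tx^N\|\le C_{p,\kappa}\,r_p(n,N)\,R\qquad\text{and}\qquad\|x^N-Tx^N\|^2=o(N^{-2/p}).
\]
\item For all $n\ge2$ and $N\ge1$, both inequalities are sharp up to constant factors: the first for every prescribed bound on $W(T)$, and the second for every $p$ and every $\kappa$ above a threshold depending only on $p$.
\end{enumerate}
\end{thm*}

\subsection{Relationships}

Suppose that $T$ is $\nu$-pseudocontractive and $J=T'(x)$. Then $\|Jz\|^2+\nu\|z-Jz\|^2\le\|z\|^2$ for real $z$, and hence for complex $z$. By Cauchy--Schwarz, $\zeta=\ip{Jz}{z}$ satisfies $|\zeta|^2+\nu|1-\zeta|^2\le1$ when $\|z\|=1$. So $T$ has contact order $2$ with $\kappa=\max\{1,2/\nu\}$. If the Jacobians are also symmetric, as for a gradient or proximal step, then $W(T)$ is a compact subinterval of $(-1,1]$ and the contact order is $1$. This corresponds to the known $o(1/N^2)$ rate of those methods.

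Since $|1-\zeta|\le2$, contact order $p$ implies every larger contact order. It also gives
\begin{equation}\label{eq:beta}
\frac1{4N}\le\beta_N(T)\le\Big(\frac\kappa N\Big)^{1/p}.
\end{equation}
For the first inequality take $\zeta=1-1/(2N)$. For the second use $|\zeta|^N\le\exp(-N|1-\zeta|^p/\kappa)$.

The proofs measure contact through the \emph{gap function}
\[
\eps_T(\theta)=\min\{\dist(\omega,W(T)):\omega\in\TT,\ |1-\omega|\ge\theta\},\qquad0<\theta\le1.
\]
Because $1\in W(T)$, we always have $\eps_T(\theta)\le\theta$. Let $\omega\in\TT$ and $d=\dist(\omega,W(T))\le1$. Applying \eqref{eq:order} to the point of $W(T)$ nearest to $\omega$ gives $|1-\omega|\le d+(\kappa d)^{1/p}\le2(\kappa d)^{1/p}$. Contact order $p$ thus implies
\begin{equation}\label{eq:gap}
\dist(\omega,W(T))\ge\frac{|1-\omega|^p}{2^p\kappa}\qquad(\omega\in\TT).
\end{equation}

The following identity is useful for checking contact orders. If $\|z\|=1$ and $\zeta=\ip{Jz}{z}=|\zeta|\omega$ with $\omega\in\TT$, then
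\begin{equation}\label{eq:depth}
2(1-|\zeta|)=\big(1-\|Jz\|^2\big)+\|Jz-\omega z\|^2 .
\end{equation}

\subsection{Closure Properties}\label{sec:closure}

Three operations preserve nonexpansiveness and do not enlarge $W(T)$: the relaxation $(1-\alpha)I+\alpha T$ with $0<\alpha\le1$, the direct sum $T\oplus I$, and convolution with a smooth compactly supported probability density. In each case the new numbers $\ip{T'(x)z}{z}$ are averages of points of $W(T)$. In particular, $T$ is a uniform limit of smooth nonexpansive operators $\tilde T$ with $W(\tilde T)\subset W(T)$.

\section{Methods with Updates of Finite Contact Order}

All methods listed in \cite{GT} have contact order $2$. The two families in this section show how other orders arise, and that pseudocontractivity is not needed.

\subsection{Relaxed Proximal-Point Method}

Let $\Phi:\R^n\to\R^n$ be monotone, $L$-Lipschitz and continuously differentiable. Its reflection $Q=2(I+\Phi)^{-1}-I$ is nonexpansive. The relaxed proximal-point update is $(1-\alpha)I+\alpha Q$. We allow the endpoint $\alpha=1$.

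\begin{prop}
Suppose that $|\im\ip{\Phi'(x)y}{y}|^p\le\gamma\re\ip{\Phi'(x)y}{y}$ for all $x$ and all unit $y\in\C^n$. Then for $0<\alpha\le1$ the update has contact order $p$, with a constant depending only on $p,\gamma,L$.
\end{prop}

\begin{proof}
By Section \ref{sec:closure} it suffices to treat $Q$. Constants in this proof depend on $p,\gamma,L$. The Jacobians of $Q$ are $J=(I-B)(I+B)^{-1}$, where $B$ is a Jacobian of $\Phi$. For a unit vector $y$, write $z=y+By$, $a=\|By\|$ and $\ip{By}{y}=s+\ii t$. Then
\[
\zeta=\frac{\ip{Jz}{z}}{\|z\|^2}=\frac{1-a^2-2\ii t}{1+a^2+2s}.
\]
Put $e=a^2-t^2+s$, so that $0\le s\le e\le L^2+L$. The formula gives $1-|\zeta|^2\ge4e/(1+L)^4$ and $|1-\zeta|\le2e+2(1+L)|t|$. Hence $|1-\zeta|^p\le C(e+|t|^p)\le Ce\le C(1-|\zeta|)$.
\end{proof}

By Jensen's inequality, the hypothesis holds for $\Phi=\nabla f+S$ when $S$ is a skew matrix and $\gamma\nabla^2f\succeq(S^{\mathsf T}S)^{p/2}$.

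\subsection{Averaging with Delay}

Let $S$ be nonexpansive, $0<\alpha<1$ and $\tau\ge2$. The method $u^{k+1}=(1-\alpha)u^k+\alpha Su^{k-\tau}$ iterates
\[
T(y_0,\dots,y_\tau)=\big((1-\alpha)y_0+\alpha Sy_\tau,\ y_0,\dots,y_{\tau-1}\big).
\]
We use the squared Euclidean norm $\|y_0\|^2+\alpha\sum_{j\ge1}\|y_j\|^2$.

\begin{prop}
The delayed update has contact order $2$, but it is not pseudocontractive.
\end{prop}

\begin{proof}
Constants in this proof depend on $\alpha,\tau$. Expanding the first component shows that
\[
D(y,y')\ge\tfrac{1-\alpha}{\alpha}\,\|(Ty-Ty')_0-(y-y')_0\|^2 .
\]
So $T$ is nonexpansive, and its Jacobians $J$ satisfy the same inequality. In the notation of \eqref{eq:depth}, put $d=1-|\zeta|$. Then $\|(Jz)_0-z_0\|$ and $\|Jz-\omega z\|$ are at most $C\sqrt d$. Consequently $|1-\omega|\|z_0\|\le C\sqrt d$ and $\|z_j\|\le\|z_{j-1}\|+C\sqrt d$ for $j\ge1$. As $\|z\|=1$, we get $|1-\omega|\le C\sqrt d$, and so $|1-\zeta|\le C\sqrt d$.

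Two points that differ only in the component $y_1$ have $D=0$ and different displacements. This rules out pseudocontractivity.
\end{proof}

\section{Convergence Rate of Methods with Updates of Contact Order $p$}\label{sec:rate}

A bounded orbit with long steps must oscillate. We will show that an oscillation which loses little distance produces a point of $W(T)$ close to $\TT$, and then add up the oscillations over all time scales. Throughout, $T$ is nonexpansive.

\subsection{From Finitely Many Points to the Numerical Range}

Fix $y_0,\dots,y_m\in\R^n$ and complex numbers $a_0,\dots,a_m$ with sum zero. Put
\[
z=\sum_ja_jy_j,\qquad z'=\sum_ja_jTy_j,\qquad\Delta=\|a\|_\infty^2\sum_{i,j=0}^mD(y_i,y_j).
\]
Identity \eqref{eq:zerosum} in the Appendix gives
\begin{equation}\label{eq:norms}
\big|\|z\|^2-\|z'\|^2\big|\le\Delta/2 .
\end{equation}
If $T$ were linear, $\ip{z'}{z}$ would lie in $\|z\|^2W(T)$. The first lemma bounds the error in general.

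\begin{lem}\label{lem:linearize}
There is $\zeta\in W(T)$ such that, for all $\omega\in\TT$,
\[
\big|\ip{z'}{z}-\zeta\|z\|^2\big|\le18\Delta+\|z'-\omega z\|^2 .
\]
\end{lem}

\begin{proof}
By Section \ref{sec:closure} and the compactness of $W(T)$, we may assume that $T$ is smooth. We may also assume $z\ne0$ and, by homogeneity, $\|a\|_\infty=1/(2m+2)$. For complex $s$ with $|s|\le2$, the numbers $\lambda_j=\frac1{m+1}+\re(\bar sa_j)$ sum to $1$ and lie in $[0,4\|a\|_\infty]$. The corresponding barycenters are
\[
b_s=\sum_j\lambda_jy_j=b_0+\re(\bar sz),\qquad b'_s=\sum_j\lambda_jTy_j=b'_0+\re(\bar sz').
\]
Average the inequalities $\|Tx-Ty_j\|^2\le\|x-y_j\|^2$ with weights $\lambda_j$. By \eqref{eq:variance},
\begin{equation}\label{eq:bary}
\|Tx-b'_s\|^2\le\|x-b_s\|^2+8\Delta\qquad(x\in\R^n,\ |s|\le2).
\end{equation}
For $s\in\TT$ let $f(s)=Tb_s-b'_s$. Then $\|f(s)\|^2\le8\Delta$. For $u\in\TT$, apply \eqref{eq:bary} at $x=b_s$ with parameter $s-u$:
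\[
\|f(s)+\re(\bar uz')\|^2\le\|\re(\bar uz)\|^2+8\Delta .
\]
By \eqref{eq:norms} for the coefficients $\re(\bar ua_j)$, this implies $2\ip{f(s)}{\re(\bar uz')}\le\frac{17}2\Delta$. Maximizing over $u$ gives $|\ip{f(s)}{z'}|\le5\Delta$.

Let $J$ be the mean of $T'(b_s)$ over the disc $|s|\le1$, and set $\zeta=\ip{Jz}{z}/\|z\|^2\in W(T)$. With $s=s_1+\ii s_2$ we have $T'(b_s)z=(\partial_{s_1}+\ii\partial_{s_2})T(b_s)$. The divergence theorem therefore gives
\[
Jz=\frac1\pi\int_0^{2\pi}e^{\ii t}\,T(b_{e^{\ii t}})\,dt=z'+r,\qquad r=\frac1\pi\int_0^{2\pi}e^{\ii t}f(e^{\ii t})\,dt .
\]
Here $\|r\|^2\le32\Delta$ and $|\ip{r}{z'}|\le10\Delta$. Finally,
\[
\big|\zeta\|z\|^2-\ip{z'}{z}\big|=|\ip{r}{\omega z}|\le10\Delta+\|r\|\,\|z'-\omega z\|\le18\Delta+\|z'-\omega z\|^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:uncertainty}
Let $0<\theta\le1$, $0<\eps\le\eps_T(\theta)$ and $\delta=\frac12\min\{\theta,\sqrt\eps\}$. If $\omega\in\TT$ and $|1-\omega|\ge2\theta$, then
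\[
\|z\|^2\le38\Delta/\eps+\delta^{-2}\|z'-\omega z\|^2 .
\]
\end{lem}

\begin{proof}
We may assume $\|z'-\omega z\|<\delta\|z\|$. Choose $\omega'\in\TT$ with $\ip{z'}{z}=\omega'|\ip{z'}{z}|$. This choice minimizes $\|z'-\omega'z\|$ over $\TT$, so $\|z'-\omega'z\|<\delta\|z\|$ and $|\omega-\omega'|\le2\delta\le\theta$. Thus $|1-\omega'|\ge\theta$, and $\dist(\omega',W(T))\ge\eps$. By \eqref{eq:norms},
\[
\big|\ip{z'}{z}-\omega'\|z\|^2\big|=\tfrac12\big|\|z'\|^2-\|z\|^2-\|z'-\omega'z\|^2\big|\le\tfrac14\Delta+\tfrac12\delta^2\|z\|^2 .
\]
Together with Lemma \ref{lem:linearize}, this gives $\eps\|z\|^2\le19\Delta+\frac32\delta^2\|z\|^2$. The claim follows because $\frac32\delta^2\le\eps/2$.
\end{proof}

\subsection{Oscillation of the Iterates}

For a complex polynomial $c(w)=\sum_jc_jw^j$ define
\[
g^k[c]=\sum_jc_jg^{k+j}=\sum_ja_jx^{k+j},\qquad\text{where }a(w)=(1-w)c(w).
\]
The coefficients of $a$ sum to zero. We also define the loss in a window,
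\[
\E_k(m)=\sum_{i,j=0}^mD(x^{k+i},x^{k+j}).
\]
Each summand telescopes in $k$, so
\begin{equation}\label{eq:telescope}
\sum_{k\ge L}\E_k(m)\le\sum_{i,j=0}^m\|x^{L+i}-x^{L+j}\|^2\le(m+1)^2\min\{mv_L,2R\}^2 .
\end{equation}
A window with small loss has an approximate spectral measure.

\begin{lem}\label{lem:measure}
For $k\ge0$ and $m\ge1$ there is a finite positive measure $\mu$ on $\TT$ such that every polynomial $c$ of degree less than $m$ satisfies
\[
0\le\int|c|^2\,d\mu-\|g^k[c]\|^2\le\E_k(m)\,\|(1-w)c\|_2^2 .
\]
\end{lem}

\begin{proof}
Take $k=0$, and write $\E=\E_0(m)$ and $a=(1-w)c$. For $0\le i,j\le m$ let
\[
E_{ij}=\|x^0-x^{|i-j|}\|^2-\|x^i-x^j\|^2=\sum_{0\le r<\min\{i,j\}}D(x^r,x^{r+|i-j|}).
\]
This matrix is symmetric with nonnegative entries. Each value of $|i-j|$ occurs at most twice in a row, so the row sums are at most $\E$. Hence its operator norm is at most $\E$. Consider the Hermitian form
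\[
q(c)=-\tfrac12\sum_{i,j}a_i\bar a_j\|x^0-x^{|i-j|}\|^2+\tfrac12\E\|a\|_2^2 .
\]
By \eqref{eq:zerosum}, $0\le q(c)-\|g^0[c]\|^2\le\E\|a\|_2^2$. In particular $q$ is positive semidefinite. Since $a_j=c_j-c_{j-1}$, the matrix of $q$ in the variables $c_0,\dots,c_{m-1}$ is Toeplitz. Proposition \ref{prop:toeplitz} provides $\mu$.
\end{proof}

We measure oscillation at time scale $h$ with the polynomials
\[
A_h(w)=\frac1h\sum_{j=0}^{h-1}w^j,\qquad U_h(w)=(1-w^h)A_h(w)^2 .
\]
They satisfy
\begin{equation}\label{eq:U}
(1-w)U_h=h^{-1}(1-w^h)^2A_h,\qquad\|(1-w)U_h\|_2^2=6h^{-3},\qquad U_{32h}=32A_{32}(w^h)^3\,U_h .
\end{equation}
The next lemma is the main step. It bounds the oscillation at one scale by a fraction of the oscillation at a longer scale, plus a multiple of the loss.

\begin{lem}\label{lem:scale}
There is an absolute constant $C_0$ with the following property. Let $h\ge1$ be an integer, $\theta=1/(256h)$, $0<\eps\le\eps_T(\theta)$, $\delta=\frac12\min\{\theta,\sqrt\eps\}$ and $M=\lceil C_0/\delta\rceil$. Then for every $k\ge0$,
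\[
\|g^k[U_h]\|^2\le\tfrac18\|g^k[U_{32h}]\|^2+C\min\Big\{n,\frac Mh\Big\}\frac{\E_k(3M)}{\eps h^2M^2}.
\]
\end{lem}

\begin{proof}
We will choose $C_0\ge\pi$, so that $M\theta\ge2\pi$. Write $\E=\E_k(3M)$ and $B=\E/(\eps h^2M^2)$. From $\eps\le\theta\le1$ we obtain
\begin{equation}\label{eq:sizes}
M\le C/\eps,\qquad\eps M^2\le Ch,\qquad\E/h^3\le CB .
\end{equation}
Let $\mu$ be given by Lemma \ref{lem:measure} with $m=3M$. Every polynomial to which we apply that lemma has degree less than $3M$.

Partition $\TT$ into arcs $I_l$ of length $2\pi/M$ centered at $\omega_l=e^{2\pi\ii l/M}$, for $l\in\mathbb Z/M\mathbb Z$. Write $|l|$ for the cyclic distance from $l$ to $0$. Call $l$ \emph{high} if $|1-\omega_l|\ge2\theta$, and \emph{low} otherwise. Put
\[
\mu_l=\int_{I_l}|U_h|^2d\mu,\qquad S=\sum_l\mu_l,\qquad\Lambda=\sum_{l\text{ low}}\mu_l .
\]
Since $\|g^k[U_h]\|^2\le S$, it is enough to bound $S$.

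\emph{Low arcs.} On a low arc $|1-w|\le3\theta$, so $|1-A_{32}(w^h)|\le96h\theta\le\frac12$. By \eqref{eq:U}, $|U_{32h}|\ge4|U_h|$ there. Lemma \ref{lem:measure}, \eqref{eq:U} and \eqref{eq:sizes} give
\begin{equation}\label{eq:low}
\Lambda\le\tfrac1{16}\|g^k[U_{32h}]\|^2+CB .
\end{equation}

\emph{High arcs.} For high $l$, take $c(w)=U_h(w)A_M(\bar\omega_lw)^2$ and $a=(1-w)c$. The coefficients $\tau_j$ of $A_M^2$ are nonnegative and unimodal, with maximum $1/M$. Summation by parts gives $|\sum_{j\in\mathcal I}\tau_j\bar\omega_l^{\,j}|\le2/(M|1-\omega_l|)$ for every interval $\mathcal I$ of integers. Each coefficient of $A_h(w)A_M(\bar\omega_lw)^2$ is $1/h$ times such a sum. By \eqref{eq:U},
\[
\|a\|_\infty\le\frac{8}{h^2M|1-\omega_l|}.
\]
Apply Lemma \ref{lem:uncertainty} to the points $x^k,\dots,x^{k+3M}$. Here $z=g^k[c]$, $z'-\omega_lz=g^k[(w-\omega_l)c]$ and $\Delta=\|a\|_\infty^2\E$. Using Lemma \ref{lem:measure} on both sides, we get
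\begin{equation}\label{eq:band}
\int|c|^2d\mu\le\Big(\frac{38}\eps+3M+1\Big)\|a\|_\infty^2\E+\delta^{-2}\int|w-\omega_l|^2|c|^2d\mu .
\end{equation}
By \eqref{eq:dirichlet}, the left side is at least $(2/\pi)^4\mu_l$, and for $w\in I_j$,
\[
|w-\omega_l|^2|A_M(\bar\omega_lw)|^4\le\frac4{M^2}|A_M(\bar\omega_lw)|^2\le\frac{16}{M^2(1+|l-j|)^2}.
\]
Define $\eta_j=\pi^4C_0^{-2}(1+|j|)^{-2}$, and fix $C_0$ so large that $\sum_j\eta_j\le\frac12$ for every $M$. Then \eqref{eq:band} and \eqref{eq:sizes} yield
\begin{equation}\label{eq:high}
\mu_l\le b_l+\sum_j\eta_{l-j}\mu_j\quad(l\text{ high}),\qquad\text{where }b_l=\frac{CB}{h^2|1-\omega_l|^2}.
\end{equation}

\emph{A bound independent of $n$.} A high index satisfies $|l|\ge\theta M/\pi$ and $|1-\omega_l|\ge4|l|/M$. Therefore $\sum_{l\text{ high}}b_l\le CBM/h$. Summing \eqref{eq:high} gives $S\le\Lambda+CBM/h+S/2$, that is,
\begin{equation}\label{eq:free}
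S\le2\Lambda+CBM/h .
\end{equation}

\emph{A bound in terms of $n$.} A high index also satisfies $h|1-\omega_l|\ge1/128$, so all $b_l$ are bounded by a single number $b=CB$. Let $t_l=\max\{\mu_l-2b,0\}$ for every $l$. For high $l$, \eqref{eq:high} gives $t_l\le\sum_j\eta_{l-j}t_j$. Hence $\sum_lt_l\le\Lambda+\frac12\sum_lt_l$, and $\sum_lt_l\le2\Lambda$.

The Gram matrix of the vectors $u_j=g^k[w^jU_h]\in\R^n$, $0\le j<M$, has rank at most $n$. Let $\xi_1,\xi_2,\dots$ be an orthonormal basis of its range, and regard each $\xi_i$ as a polynomial of degree less than $M$. Put $\Psi=\sum_i|\xi_i|^2$. Bessel's inequality gives $\Psi\le M$ on $\TT$, and Lemma \ref{lem:sieve} gives $\sum_l\sup_{I_l}\Psi\le CnM$. Computing the trace of the Gram matrix in this basis and using Lemma \ref{lem:measure}, we find
\[
\sum_{j<M}\|u_j\|^2=\sum_i\|g^k[\xi_iU_h]\|^2\le\int\Psi|U_h|^2d\mu\le\sum_l(2b+t_l)\sup_{I_l}\Psi\le CnMB+2M\Lambda .
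\]
Lemma \ref{lem:measure} also gives $S\le\|u_j\|^2+6\E/h^3$ for each $j<M$. Averaging over $j$ and using \eqref{eq:sizes}, we obtain
\begin{equation}\label{eq:dim}
S\le2\Lambda+CnB .
\end{equation}
The lemma follows from \eqref{eq:low}, \eqref{eq:free} and \eqref{eq:dim}.
\end{proof}

Summing over the scales gives the estimate from which both upper bounds follow.

\begin{lem}\label{lem:master}
For each dyadic $\ell$, let $0<\eps_\ell\le\eps_T(1/\ell)$ and $K_\ell=\max\{1,(\ell\sqrt{\eps_\ell})^{-1}\}$. For every integer $L\ge1$ and every real $H>0$,
\[
v_{2L}\le\frac{CR}H+C\sum_{\substack{\ell\le H\\ \ell\ \mathrm{dyadic}}}\sqrt{\frac{\min\{n,K_\ell\}}{L\eps_\ell}}\;\min\Big\{K_\ell v_L,\frac R\ell\Big\}.
\]
\end{lem}

\begin{proof}
Since $v_{2L}\le2R$, we may assume $H\ge256$. Let $H'$ be the dyadic number in $(H/512,H/256]$. Define a seminorm on polynomials by
\[
|c|_*^2=\sup_{k\ge L}\frac1L\sum_{j=k}^{k+L-1}\|g^j[c]\|^2 .
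\]
Then $|wc|_*\le|c|_*$ and $v_{2L}\le|1|_*$. From $g^j[A_h]=(x^j-x^{j+h})/h$ we get $|A_h^2|_*\le2R/h$ and $|U_h|_*\le4R/h$.

In the sums below $h$ is dyadic. The identities $A_1=1$ and $A_h^2-A_{2h}^2=\frac14(3+w^h)U_h$ give
\begin{equation}\label{eq:scales}
v_{2L}\le\frac{2R}{H'}+\sum_{h<H'}|U_h|_* .
\end{equation}
Apply Lemma \ref{lem:scale} with $\eps=\eps_\ell$, where $\ell=256h$. Then $1/\delta=2\ell K_\ell$, so $M\le C\ell K_\ell$. Averaging over time and using \eqref{eq:telescope}, we obtain
\[
|U_h|_*\le\tfrac12|U_{32h}|_*+s_h,\qquad s_h=C\sqrt{\frac{\min\{n,K_\ell\}}{L\eps_\ell}}\;\min\Big\{K_\ell v_L,\frac R\ell\Big\}.
\]
Sum over $h<H'$ and move half of the sum to the left:
\[
\sum_{h<H'}|U_h|_*\le\sum_{h\ge H'}|U_h|_*+2\sum_{h<H'}s_h\le\frac{8R}{H'}+2\sum_{h<H'}s_h .
\]
Substituting this in \eqref{eq:scales} completes the proof.
\end{proof}

\subsection{Upper Bounds}

\begin{thm}\label{thm:crouzeix}
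Let $T$ have contact order $2$ with constant $\kappa$. This holds in particular if $T$ is $\nu$-pseudocontractive and $\kappa=\max\{1,2/\nu\}$. Then, for all $N\ge1$,
\[
\|x^N-Tx^N\|\le C_\kappa\max_{\zeta\in W(T)}|\zeta^N(1-\zeta)|\;\dist(x^0,\Fix T).
\]
Moreover, $\|x^N-Tx^N\|^2=o(\beta_N(T)^2)$.
\end{thm}

\begin{proof}
Fix $N$, and write $\beta=\beta_N(T)$ and $\Gamma=N\beta\ge\frac14$. Take $\eps_\ell=\eps_T(1/\ell)$. By \eqref{eq:gap}, $\eps_\ell>0$ and $K_\ell\le2\sqrt\kappa$.

We first bound the gap from below in terms of $\beta$. Let $\omega\in\TT$, let $\zeta$ be the point of $W(T)$ nearest to $\omega$, and put $d=|\omega-\zeta|$ and $s=1-\re\zeta$. By \eqref{eq:gap}, $s\le d+\frac12|1-\omega|^2\le3\kappa d$. The point
\[
\tilde\zeta=1-\frac{1-\zeta}{1+2Ns}
\]
belongs to $W(T)$ by convexity. Its real part is at least $1-1/(2N)$, so $|\tilde\zeta|^N\ge\frac12$. It follows that $|1-\zeta|\le2\beta(1+2Ns)$, and therefore
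\[
|1-\omega|\le d+|1-\zeta|\le2\beta+16\kappa\Gamma d .
\]
Consequently $\eps_\ell\ge1/(32\kappa\Gamma\ell)$ whenever $\ell\le1/(4\beta)$.

For $1\le L\le N$, apply Lemma \ref{lem:master} with $H=cL/\Gamma$, where $0<c\le\frac14$. Then $H\le1/(4\beta)$, so
\[
v_{2L}\le\frac{C\Gamma R}{cL}+C_\kappa v_L\sum_{\substack{\ell\le H\\ \ell\ \mathrm{dyadic}}}\sqrt{\frac{\Gamma\ell}L}\le\frac{C\Gamma R}{cL}+C_\kappa\sqrt c\,v_L .
\]
Choose $c$, depending only on $\kappa$, so that the last coefficient is at most $\frac14$. Then $2Lv_{2L}\le C_\kappa\Gamma R+\frac12Lv_L$. Also $v_1\le2R\le8\Gamma R$. Induction over dyadic $L$ and the monotonicity of $v_L$ give
\begin{equation}\label{eq:allL}
Lv_L\le C_\kappa N\beta_N(T)R\qquad(1\le L\le N).
\end{equation}
The case $L=N$ is the stated inequality.

By \eqref{eq:beta} we now have $v_N\to0$, so $\dist(x^k,\Fix T)\to0$ by Lemma \ref{lem:converge}. Apply \eqref{eq:allL} with $L=\lceil N/2\rceil$ to the orbit that starts at $x^{\lfloor N/2\rfloor}$. This gives
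\[
v_N\le2C_\kappa\beta_N(T)\dist(x^{\lfloor N/2\rfloor},\Fix T)=o(\beta_N(T)).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:order}
Let $T:\R^n\to\R^n$ have contact order $p\ge1$ with constant $\kappa$. Then, for all $N\ge1$,
\[
\|x^N-Tx^N\|\le C_{p,\kappa}\,r_p(n,N)\dist(x^0,\Fix T).
\]
Moreover, $\|x^N-Tx^N\|^2=o(N^{-2/p})$.
\end{thm}

\begin{proof}
If $p\le2$, then $T$ also has contact order $2$ with constant $2\kappa$. The inequality follows from Theorem \ref{thm:crouzeix} and \eqref{eq:beta}.

Let $p>2$. By \eqref{eq:gap} we may take $\eps_\ell=(2\ell)^{-p}/\kappa$, and then $K_\ell\le C_{p,\kappa}\ell^{p/2-1}$. Bound the last minimum in Lemma \ref{lem:master} by $R/\ell$. Since $\ell^{p/2-1}$ grows geometrically along the dyadic numbers,
\[
v_{2L}\le C_{p,\kappa}\frac RH\Bigg(1+\sqrt{\frac{H^p\min\{n,H^{p/2-1}\}}L}\Bigg).
\]
For $H=\max\{(L/n)^{1/p},L^{2/(3p-2)}\}=1/r_p(n,L)$, the square root is at most $1$. Taking $L=\lfloor N/2\rfloor$ proves the inequality for $N\ge2$. For $N=1$ it follows from $v_1\le2R$.

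In both cases $v_N\to0$, and so $\dist(x^k,\Fix T)\to0$ by Lemma \ref{lem:converge}. Restart at $x^{\lfloor N/2\rfloor}$ and use $r_p(n,N)\le(n/N)^{1/p}$. This gives $v_N=o(N^{-1/p})$.
\end{proof}

\subsection{Lower Bounds}

\begin{thm}\label{thm:lower}
Let $n\ge2$ and $N\ge1$.
\begin{enumerate}[label=\emph{\alph*})]
\item Let $W$ be a closed convex subset of the closed unit disc that contains $0$ and $1$ and is symmetric about the real axis. There are a nonexpansive $T$ on $\R^n$ with $W(T)\subset W$ and a point $x^0\notin\Fix T$ such that $v_N=R\max_{\zeta\in W}|\zeta^N(1-\zeta)|$.
\item For each $p\ge1$ there are constants $\kappa_p\ge1$ and $c_p>0$, independent of $n$ and $N$, with the following property. Some $T$ on $\R^n$ of contact order $p$ with constant $\kappa_p$, and some $x^0\notin\Fix T$, satisfy $v_N\ge c_p\,r_p(n,N)R$.
\end{enumerate}
\end{thm}

\begin{proof}
By Section \ref{sec:closure}, it suffices to give examples in dimension at most $n$.

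Multiplication by $\zeta\ne1$, $|\zeta|\le1$, on $\C=\R^2$ has $W(T)=\operatorname{conv}\{0,1,\zeta,\bar\zeta\}$ and $v_N=|\zeta^N(1-\zeta)|R$. This proves a). Choosing $|\zeta|=1-1/(2N)$ and $|1-\zeta|=(2N)^{-1/p}$ gives contact order $p$ with constant $1$, and $v_N\ge\frac12(2N)^{-1/p}R$. This proves b) when $p\le2$ or $n=2$.

\emph{Construction for $p>2$ and $n\ge3$.} For a constant $c\in(0,1]$ to be chosen later, put
\[
K=\min\Big\{\Big\lfloor\frac{n-1}2\Big\rfloor,\big\lfloor N^{\frac{p-2}{3p-2}}\big\rfloor\Big\},\qquad\theta=c\Big(\frac KN\Big)^{1/p},\qquad\eps=\theta^p .
\]
Then $1\le K\le N$ and $K^{3p-2}\le N^{p-2}$. It follows that
\begin{equation}\label{eq:params}
\tfrac c4\,r_p(n,N)\le\theta\le c,\qquad N\eps=c^pK,\qquad\eps\le\theta^2/K^2 .
\end{equation}
Let $V$ be the space of real trigonometric polynomials of degree at most $K$. Its dimension is $2K+1\le n$. We give it the $L^2$ norm, and all integrals in this proof are taken with respect to normalized measure on $\R/2\pi\mathbb Z$. Define
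\[
F(y)=\int\big(\sqrt{1+y^2}-1\big),\qquad\mathcal C=\Big\{y\in V:\int|y|\le1\Big\},\qquad(Qy)(t)=y(t+\theta/K),
\]
\[
Px=\operatorname*{argmin}_{y\in\mathcal C}\Big\{\eps F(y)+\tfrac12\|y-x\|^2\Big\},\qquad T=QP .
\]
The map $P$ is a proximal mapping, and $Q$ is orthogonal with $\|I-Q\|\le\theta$. So $T$ is nonexpansive, and $T0=0$. Since $F$ and $\mathcal C$ are invariant under $Q$, the maps $P$ and $Q$ commute.

\emph{The contact order.} Let $T$, and hence $P$, be differentiable at $x$. Because $Px\in\mathcal C$, the set $E=\{t:|(Px)(t)|\le2\}$ has measure at least $\frac12$. The Hessian of $F$ at $Px$ is bounded below by the form $5^{-3/2}\|y1_E\|^2$. The vector $x-Px-\eps\nabla F(Px)$ lies in the normal cone of $\mathcal C$ at $Px$, and the normal cone mapping is monotone. Taking difference quotients, we find that $y=P'(x)z$ satisfies $\ip{z-y}{y}\ge5^{-3/2}\eps\|y1_E\|^2$ for real $z$. Hence
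\[
\|z\|^2-\|y\|^2\ge\|z-y\|^2+\tfrac\eps6\|y1_E\|^2 .
\]
This extends to complex $z$ by adding the inequalities for the real and imaginary parts.

Now let $\|z\|=1$, $\zeta=\ip{Qy}{z}=|\zeta|\omega$ with $\omega\in\TT$, and $d=1-|\zeta|$. By \eqref{eq:depth},
\begin{equation}\label{eq:three}
\|z-y\|\le\sqrt{2d},\qquad\|Qy-\omega y\|\le2\sqrt{2d},\qquad\|y1_E\|\le\sqrt{12d/\eps}.
\end{equation}
The functions $e^{\ii jt}$, $|j|\le K$, are orthonormal eigenvectors of $Q$, and their eigenvalues are at least $\theta/(2K)$ apart. At most one eigenvalue is at distance less than $\theta/(4K)$ from $\omega$. So for some $j$ we can write
\[
y=\alpha e^{\ii jt}+r,\qquad\|r\|\le\frac{4K}\theta\|Qy-\omega y\| .
\]
Restricting this identity to $E$ gives $|\alpha|\le\sqrt2(\|y1_E\|+\|r\|)$. By \eqref{eq:three} and \eqref{eq:params},
\[
1\le\|z-y\|+|\alpha|+\|r\|\le C\sqrt d\,\big(1+\eps^{-1/2}+K/\theta\big)\le C\sqrt{d/\eps}.
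\]
Thus $\theta^p=\eps\le Cd$. Also $|1-\zeta|\le\|z-Qy\|\le\theta+\sqrt{2d}$. Since $p>2$ and $d\le1$, we conclude that $|1-\zeta|^p\le\kappa_pd$, where $\kappa_p$ depends only on $p$.

\emph{The orbit.} Start at the Fej\'er kernel
\[
x^0(t)=\sum_{|j|\le K}\Big(1-\frac{|j|}{K+1}\Big)e^{\ii jt}.
\]
It is nonnegative with integral $1$, so $x^0\in\mathcal C$ and $F(x^0)\le1$. Parseval's identity gives $R\le\|x^0\|\le\sqrt{3K}$ and
\[
\|(I-Q)x^0\|^2\ge\sum_{|j|\le K}\Big(1-\frac{|j|}{K+1}\Big)^2\Big(\frac{2j\theta}{\pi K}\Big)^2\ge c_0^2\theta^2K,
\]
with an absolute constant $c_0>0$.

We have $x^k=Q^ky^k$, where $y^k=P^kx^0\in\mathcal C$. The definition of $P$ gives $\frac12\|y^{k+1}-y^k\|^2\le\eps F(y^k)-\eps F(y^{k+1})$. Therefore $\sum_k\|y^{k+1}-y^k\|^2\le2\eps$, and $\|y^N-x^0\|\le\sqrt{2N\eps}$. Using \eqref{eq:params},
\begin{align*}
v_N=\|y^N-Qy^{N+1}\|&\ge\|(I-Q)x^0\|-\theta\|y^N-x^0\|-\|y^N-y^{N+1}\|\\
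&\ge\theta\sqrt K\big(c_0-\sqrt{2c^p}-\sqrt{2c^{p-2}}\big).
\end{align*}
Choose $c$, depending only on $p$, so that the bracket is at least $c_0/2$. Then $v_N>0$ and $v_N\ge c_0\theta R/(2\sqrt3)\ge c_p\,r_p(n,N)R$.
\end{proof}

\section{Discussion}

The $o(1/N)$ rate for pseudocontractive updates depends only on the quadratic contact of $W(T)$ with the unit circle, and a thinner set gives a faster rate. Quadratic contact is also a threshold. For linear updates of contact order $p$, Crouzeix's inequality gives the dimension-free rate $N^{-1/p}$ for every $p$. Nonlinear updates keep this rate for $p\le2$, while for $p>2$ the best dimension-free rate is $N^{-2/(3p-2)}$. In particular, the order $2$ in the inequality of Theorem \ref{thm:crouzeix} cannot be replaced by any larger order.

Lemma \ref{lem:master} does not require a power law. Whenever $W(T)\cap\TT=\{1\}$, letting $L\to\infty$ and then $H\to\infty$ shows that $v_N/R\to0$ at a rate depending only on $W(T)$. This is a nonlinear counterpart of the Katznelson--Tzafriri theorem, with the numerical range in place of the spectrum.

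We have not optimized the constants, so for an update known only to be firmly nonexpansive, the exact bound of \cite{GY} remains the one to use. Our lower bounds concern the nonasymptotic inequalities, and the examples depend on $N$. We leave open the best constant in Theorem \ref{thm:crouzeix}.

\appendix
\section{Appendix}

This appendix collects the standard facts used above.

Let $y_j\in\R^n$. If the weights $\lambda_j\ge0$ sum to $1$ and $b=\sum_j\lambda_jy_j$, expanding the squares gives
\begin{equation}\label{eq:variance}
\sum_j\lambda_j\|x-y_j\|^2=\|x-b\|^2+\tfrac12\sum_{i,j}\lambda_i\lambda_j\|y_i-y_j\|^2 .
\end{equation}
Similarly, if the complex numbers $a_j$ sum to zero, then
\begin{equation}\label{eq:zerosum}
\Big\|\sum_ja_jy_j\Big\|^2=-\tfrac12\sum_{i,j}a_i\bar a_j\|y_i-y_j\|^2 .
\end{equation}
The formula $|A_M(e^{\ii t})|=|\sin(Mt/2)|/(M|\sin(t/2)|)$ gives
\begin{equation}\label{eq:dirichlet}
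|A_M(w)|\le\min\Big\{1,\frac2{M|1-w|}\Big\}\quad(w\in\TT),\qquad|A_M(e^{\ii t})|\ge\frac2\pi\quad(|t|\le\pi/M).
\end{equation}

\begin{prop}[Carath\'eodory--Toeplitz; see \cite{GS}]\label{prop:toeplitz}
Let $q$ be a positive semidefinite Hermitian form on $\C^m$ whose matrix is Toeplitz. There is a finite positive measure $\mu$ on $\TT$ such that $q(c)=\int|\sum_{j<m}c_jw^j|^2d\mu(w)$ for all $c\in\C^m$.
\end{prop}

\begin{lem}[\cite{Ga}]\label{lem:sieve}
Let the arcs $I_l$ partition $\TT$ into $M$ equal parts. If $\xi$ is a polynomial of degree less than $M$ with $\|\xi\|_2=1$, then $\sum_l\sup_{I_l}|\xi|^2\le(1+4\pi)M$.
\end{lem}

\begin{proof}
With respect to arc length, $\sup_{I_l}|\xi|^2\le\frac M{2\pi}\int_{I_l}|\xi|^2+2\int_{I_l}|\xi||\xi'|$. Sum over $l$, and apply Cauchy--Schwarz with $\int_\TT|\xi|^2=2\pi$ and $\int_\TT|\xi'|^2\le2\pi M^2$.
\end{proof}

\begin{lem}\label{lem:converge}
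If $T:\R^n\to\R^n$ is nonexpansive, $\Fix T\ne\emptyset$ and $v_k\to0$, then $x^k$ converges to a fixed point.
\end{lem}

\begin{proof}
The orbit is bounded, so it has a cluster point $x^\star$. This point is fixed because $v_k\to0$. The sequence $\|x^k-x^\star\|$ is then nonincreasing and has a subsequence tending to zero.
\end{proof}

\end{document}
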